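# A short proof of strong convergence for a viscosity splitting method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Bin Dehaish and Cho proved that an inexact viscosity forward-backward method converges strongly to a common solution of a monotone inclusion and a fixed point problem for a strict pseudocontraction. We give a short, self-contained proof of their theorem by summing one energy inequality over blocks of iterates. The proof needs no asymptotic regularity, resolvent identity, demiclosedness principle or lemma on recursive inequalities. It also shows that two of their hypotheses, the summable variation of the step sizes and of the relaxation parameters, can be deleted when the others are kept.

*Keywords:* Fixed point, monotone operator, splitting algorithm, strict pseudocontraction, weighted mean.

*2020 MSC:* 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

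Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $Fix(N)$ for the fixed point set of a mapping $N:C\to H$, and $Proj_K$ for the metric projection onto a nonempty closed convex set $K$.

A mapping with Lipschitz constant $1$ is *nonexpansive*, and one with Lipschitz constant $\alpha\in[0,1)$ is an *$\alpha$-contraction*. Halpern [7] approximated fixed points of a nonexpansive mapping in norm by mixing each iterate with an anchor point. Wittmann [20] proved convergence when the mixing weights tend to zero, have divergent sum and have summable variation. Moudafi's viscosity method [14] replaces the anchor by a contraction.

Following Browder and Petryshyn [6], we call $T:C\to C$ a *$\lambda$-strict pseudocontraction*, where $0\le\lambda<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C.$$
Its relaxations are denoted by $T_\beta=\beta I+(1-\beta)T$. For $0\le\beta<1$, they map $C$ into $C$ and have the same fixed points as $T$.

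We call $A:C\to H$ *inverse $\kappa$-strongly monotone*, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
An operator $B:H\rightrightarrows H$ is *monotone* if $\langle b-b',x-x'\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case $(I+rB)^{-1}$ is single-valued and defined on all of $H$ for each $r>0$, by Minty's theorem [13]. The forward-backward mapping [10, 15]
$$R_r=(I+rB)^{-1}(I-rA):C\to H$$
is then characterized by
$$u=R_rx\iff \frac{x-u}{r}-Ax\in Bu.\tag{1.1}$$
Taking $u=x$ shows that $Fix(R_r)=(A+B)^{-1}(0)$.

Qin, Bin Dehaish and Cho [16, Theorem 2.1] proved strong convergence of the process
$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad \|y_n-R_{r_n}z_n\|\le e_n,\qquad x_{n+1}=T_{\beta_n}y_n.\tag{1.2}$$
They assumed the hypotheses of Theorem 2.1 below, together with $\beta_n>0$ and
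$$\sum_{n=0}^\infty|r_{n+1}-r_n|<\infty,\qquad\sum_{n=0}^\infty|\beta_{n+1}-\beta_n|<\infty.\tag{1.3}$$
Their proof has five stages:

1. Consecutive iteration maps are compared through the resolvent identity.
2. A lemma on recursive inequalities (see [21]) gives asymptotic regularity, that is, $\|x_{n+1}-x_n\|\to0$.
3. Several residuals are shown in turn to tend to zero.
4. Weak cluster points are identified by demiclosedness and maximal monotonicity.
5. A second use of the lemma gives strong convergence.

Closely related results, such as those of Iiduka and Takahashi [8] and May [12], also go through asymptotic regularity and restrict the variation of the iteration maps. The same is true of the general theorems for sequences of mappings in [2, 4]. For uniformly averaged maps, such restrictions can be avoided by the methods of Maingé [11] and of Aoyama and Kimura [1]. Those methods do not cover the case $\beta_n=\lambda$ allowed in [16], where $T_{\beta_n}$ can be a rotation or a reflection.

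The proof given here works with weighted means of the iterates. If convergence fails, then summing an energy inequality over suitable blocks produces a weak limit of means that cannot be a solution. Averaging two affine inequalities shows that it is a solution. Consecutive iteration maps are never compared, so (1.3) is not needed. Apart from Minty's theorem, which makes (1.2) meaningful, we use only the basic properties of metric projections, Banach's contraction principle and the weak sequential compactness of bounded closed convex sets.

The devices combined in this argument are classical. Identifying a weak limit of means by averaging affine inequalities comes from the ergodic theorems of Baillon [3], Brézis and Browder [5] and Passty [15]. Blocks of fixed total weight are standard in stochastic approximation [9]. Shioji and Takahashi [17] applied means, in the form of Banach limits, to Halpern's iteration, but used them together with asymptotic regularity.

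We need two elementary inequalities. The first rests on a familiar estimate for inverse strongly monotone mappings (see, e.g., [19]), and the second goes back to [6].

**Lemma 1.1.** *Let $A:C\to H$ be inverse $\kappa$-strongly monotone and let $B$ be maximal monotone. For $x,x'\in C$ and $r,r'>0$, put $u=R_rx$, $u'=R_{r'}x'$ and $h=(x-u)-(x'-u')$. Then*
$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},\,u-u'\Big\rangle\ge-\frac{\|h\|^2}{4\kappa}.\tag{1.4}$$
*If $r=r'$, then*
$$\|u-u'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\kappa}\Big)\|h\|^2.\tag{1.5}$$

*Proof.* By (1.1) and the monotonicity of $B$, the left side of (1.4) is at least
$$\langle Ax-Ax',x-x'-h\rangle\ge\kappa\|Ax-Ax'\|^2-\|Ax-Ax'\|\|h\|\ge-\frac{\|h\|^2}{4\kappa}.$$
For (1.5), multiply (1.4) by $2r$ and use $2\langle h,u-u'\rangle=\|x-x'\|^2-\|u-u'\|^2-\|h\|^2$. □

**Lemma 1.2.** *Let $T:C\to C$ be a $\lambda$-strict pseudocontraction. For $x,x'\in C$ and $\beta\in[\lambda,1)$, put $g=(x-Tx)-(x'-Tx')$. Then*
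$$\|T_\beta x-T_\beta x'\|^2\le\|x-x'\|^2-(1-\beta)(\beta-\lambda)\|g\|^2.\tag{1.6}$$

*Proof.* The left side equals $\beta\|x-x'\|^2+(1-\beta)\|Tx-Tx'\|^2-\beta(1-\beta)\|g\|^2$. Insert $\|Tx-Tx'\|^2\le\|x-x'\|^2+\lambda\|g\|^2$. □

## 2. Main results

**Theorem 2.1.** *Suppose that $A:C\to H$ is inverse $\kappa$-strongly monotone, $B:H\rightrightarrows H$ is maximal monotone, $f:C\to C$ is an $\alpha$-contraction, $T:C\to C$ is a $\lambda$-strict pseudocontraction, and*
$$\Omega=Fix(T)\cap(A+B)^{-1}(0)\neq\emptyset.$$
*Let $\{x_n\}$ and $\{y_n\}$ be sequences in $C$ satisfying (1.2) for all $n\ge0$, where*

- *(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;*
- *(ii) $0<a\le r_n\le a'<2\kappa$ and $\lambda\le\beta_n\le a''<1$ for some constants $a,a',a''$;*
- *(iii) $e_n\ge0$ and $\sum_ne_n<\infty$.*

*Then $\{x_n\}$ converges in norm to the unique point $\bar x$ with $\bar x=Proj_\Omega f(\bar x)$. Equivalently, $\bar x$ is the unique point of $\Omega$ such that*
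$$\langle f(\bar x)-\bar x,x-\bar x\rangle\le0,\quad\forall x\in\Omega.\tag{2.1}$$

*Proof.* By (1.5) and (1.6), the mappings $R_\kappa$, $R_{r_n}$, $T_{\beta_n}$ and $S:=T_\lambda$ are nonexpansive. For any nonexpansive $N:C\to H$,
$$Fix(N)=\{p\in C:\|Nx-p\|^2-\|x-p\|^2\le0,\ \forall x\in C\},$$
where the inclusion $\supset$ follows by taking $x=p$. These constraints are affine in $p$, so $\Omega=Fix(S)\cap Fix(R_\kappa)$ is closed and convex. The contraction $Proj_\Omega f$ therefore has a unique fixed point $\bar x$, and (2.1) is the usual characterization of the projection. Put
$$v=f(\bar x)-\bar x,\qquad u_n=R_{r_n}z_n,\qquad s_n=\|x_n-\bar x\|^2.$$

*Step 1. The energy inequality.* We have
$$\|z_n-\bar x\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-\bar x\|+\alpha_n\|v\|\le\max\Big\{\|x_n-\bar x\|,\frac{\|v\|}{1-\alpha}\Big\}$$
and
$$\|x_{n+1}-\bar x\|\le\|y_n-\bar x\|\le\|u_n-\bar x\|+e_n\le\|z_n-\bar x\|+e_n.$$
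By induction and (iii), the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{u_n\}$ are bounded. Hence so is
$$d_n=\|x_n-z_n\|+\|z_n-u_n\|+\|u_n-y_n\|+\|x_{n+1}-Sy_n\|.$$
Below, the constants implied by $O(\cdot)$ do not depend on $n$.

Note that $x_{n+1}-Sy_n=(\beta_n-\lambda)(y_n-Ty_n)$ and $(\beta_n-\lambda)^2\le\beta_n-\lambda$. Using in turn (1.6), the bound $\|y_n-u_n\|\le e_n$, (1.5) and the definition of $z_n$, we get
$$\begin{aligned}
s_{n+1}&\le\|y_n-\bar x\|^2-(1-a'')\|x_{n+1}-Sy_n\|^2,\\
\|y_n-\bar x\|^2&\le\|u_n-\bar x\|^2+O(e_n),\\
\|u_n-\bar x\|^2&\le\|z_n-\bar x\|^2-\Big(1-\frac{a'}{2\kappa}\Big)\|z_n-u_n\|^2,\\
\|z_n-\bar x\|^2&=s_n+2\alpha_n\langle f(x_n)-x_n,x_n-\bar x\rangle+O(\alpha_n^2).
\end{aligned}$$
Since $f$ is an $\alpha$-contraction, the last inner product is at most $\langle v,x_n-\bar x\rangle-(1-\alpha)s_n$. Also, $\|x_n-z_n\|^2+\|u_n-y_n\|^2=O(\alpha_n^2+e_n)$. Adding the four lines and setting $c=\frac14\min\{1-a'',1-\frac{a'}{2\kappa}\}>0$ therefore gives
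$$s_{n+1}-s_n+c\,d_n^2\le2\alpha_n\big(\langle v,x_n-\bar x\rangle-(1-\alpha)s_n\big)+O(\alpha_n^2+e_n).\tag{2.2}$$
In particular, there is $M>0$ such that $s_{n+1}-s_n\le M(\alpha_n+e_n)$ for all $n$.

*Step 2. Summation over blocks.* Suppose that $L=\limsup_ns_n>0$. Put $\delta=L/(2M)$ and choose $l_j\to\infty$ with $s_{l_j}\to L$. Let $I_j=\{k_j,\dots,l_j-1\}$ be the shortest block ending at $l_j-1$ whose weight $\sigma_j=\sum_{n\in I_j}\alpha_n$ is at least $\delta$. Since $\sum_n\alpha_n=\infty$, this block exists for large $j$, and $k_j\to\infty$. Minimality gives $\sigma_j<\delta+\alpha_{k_j}$, so $\sigma_j\to\delta$. By (i) and (iii),
$$\sum_{n\in I_j}\big(\alpha_n^2+e_n+|\alpha_{n+1}-\alpha_n|\big)\to0.\tag{2.3}$$
The choice of $\delta$ ensures that
$$\min_{n\in I_j}s_n\ge s_{l_j}-M\sum_{n\in I_j}(\alpha_n+e_n)=\frac L2+o(1).$$

Write $E_j[\xi_n]=\sigma_j^{-1}\sum_{n\in I_j}\alpha_n\xi_n$ for the weighted mean of a sequence over $I_j$. The means $E_j[x_n]$ are bounded and lie in $C$. After passing to a subsequence, they converge weakly to some $m\in C$. Summing (2.2) over $I_j$ now yields
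$$s_{l_j}-s_{k_j}+c\sum_{n\in I_j}d_n^2\le2\delta\Big(\langle v,m-\bar x\rangle-(1-\alpha)\frac L2\Big)+o(1).$$
By the definition of $L$, we have $\liminf_j(s_{l_j}-s_{k_j})\ge0$. Consequently
$$\langle v,m-\bar x\rangle\ge(1-\alpha)\frac L2>0,\tag{2.4}$$
and the sums $\sum_{n\in I_j}d_n^2$ are bounded. The Cauchy–Schwarz inequality and (2.3) then give
$$E_j[d_n]\le\frac1\delta\Big(\sum_{n\in I_j}\alpha_n^2\Big)^{1/2}\Big(\sum_{n\in I_j}d_n^2\Big)^{1/2}\to0.\tag{2.5}$$

*Step 3. The point $m$ belongs to $\Omega$.* Put $w=R_\kappa m$. Inequality (1.4), with $(x,r)=(z_n,r_n)$ and $(x',r')=(m,\kappa)$, gives
$$\Big\langle m-w-\frac\kappa{r_n}(z_n-u_n),\,u_n-w\Big\rangle\le\frac14\|m-w-(z_n-u_n)\|^2.$$
Since $r_n\ge a$, and both $\|z_n-u_n\|$ and $\|x_n-u_n\|$ are at most $d_n$, it follows that
$$\langle m-w,x_n-w\rangle\le\tfrac14\|m-w\|^2+O(d_n).$$
Apply $E_j$ and let $j\to\infty$. By (2.5), $\|m-w\|^2\le\frac14\|m-w\|^2$, so $R_\kappa m=m$.

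Next, put $t_n=\|x_n-Sm\|^2$. Since $S$ is nonexpansive,
$$\|x_{n+1}-Sm\|\le\|x_{n+1}-Sy_n\|+\|y_n-m\|\le\|x_n-m\|+d_n.$$
Squaring and subtracting $t_n$, we obtain
$$t_{n+1}-t_n\le2\langle x_n-m,Sm-m\rangle-\|Sm-m\|^2+O(d_n).\tag{2.6}$$
As $\{t_n\}$ is bounded, summation by parts and (2.3) show that
$$\sigma_jE_j[t_{n+1}-t_n]=\alpha_{l_j}t_{l_j}-\alpha_{k_j}t_{k_j}-\sum_{n\in I_j}(\alpha_{n+1}-\alpha_n)t_{n+1}\to0.$$
Applying $E_j$ to (2.6) and letting $j\to\infty$ thus gives $0\le-\|Sm-m\|^2$, so $Sm=m$.

Hence $m\in\Omega$, and (2.4) contradicts (2.1). Therefore $L=0$, that is, $x_n\to\bar x$. □

**Remark 2.2.** The condition $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ enters only through (2.3). Since $\{\sigma_j\}$ is bounded, it may be replaced by $\alpha_{n+1}/\alpha_n\to1$.

Unlike (1.3), it cannot simply be deleted. This obstruction is known for Halpern's iteration [18], and the following example exhibits it here. Take $C=H=\mathbb R$, $A=B=0$, $r_n=\kappa=1$, $f\equiv1$, $T=-3I$, $\beta_n=\lambda=\frac12$ and $e_n=0$. Then $\Omega=\{0\}$ and $x_{n+1}=-x_n-\alpha_n(1-x_n)$. Let $\alpha_{2k}=2\alpha_{2k+1}=1/(k+2)$. If $x_n\to0$, then
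$$x_{2k+2}-x_{2k}=\alpha_{2k}(1-x_{2k})-\alpha_{2k+1}(1-x_{2k+1})=\frac{1+o(1)}{2(k+2)}.$$
This forces $x_{2k}\to\infty$, a contradiction.

The three corollaries in [16] also hold without (1.3). The one for nonexpansive $T$ is the case $\lambda=0$ of Theorem 2.1. Choosing $T=I$ and $\beta_n=\lambda=0$ gives the second.

**Corollary 2.3.** *Let $A$, $B$, $f$, $\{\alpha_n\}$, $\{r_n\}$ and $\{e_n\}$ be as in Theorem 2.1, and suppose that $Z=(A+B)^{-1}(0)$ is nonempty. If $\{x_n\}\subset C$ satisfies*
$$\big\|x_{n+1}-R_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big)\big\|\le e_n,\quad\forall n\ge0,$$
*then it converges in norm to the unique fixed point of $Proj_Zf$.*

For the third, take $B$ to be the normal cone operator of $C$. This operator is maximal monotone, all its resolvents equal $Proj_C$, and $(A+B)^{-1}(0)$ is the set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

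**Corollary 2.4.** *Let $A$, $f$, $T$ and the control sequences be as in Theorem 2.1, and suppose that $V=Fix(T)\cap VI(C,A)$ is nonempty. If $\{x_n\},\{y_n\}\subset C$ satisfy*
$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad\|y_n-Proj_C(z_n-r_nAz_n)\|\le e_n,\qquad x_{n+1}=T_{\beta_n}y_n$$
*for all $n\ge0$, then $\{x_n\}$ converges in norm to the unique fixed point of $Proj_Vf$.*
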